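# On the estimation of the optimal ROC curve over linear model spaces by unconstrained classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal Receiver Operating Characteristic (ROC) curve over a misspecified model space need not be concave, and weighted classification misses its nonconcave part. We show that, for linear model spaces, this can be repaired by changing the data and leaving the classification routine alone. The key is an identity: a suitably labelled random linear combination of three vectors encodes the product of their three predicted labels, up to a controlled error, for all linear classifiers at once.

For any set of linear classifiers, and features with a density, unconstrained 0/1 minimization on such synthetic examples estimates the entire optimal ROC curve consistently. Each estimated point comes from a single member of the model space. More generally, two calls to the routine nearly maximize any bounded utility that depends on the signs of a fixed number of linear forms. Competitors are evaluated at a margin $\mu$, and the cost is polylogarithmic in $1/\mu$. It is enough that the routine attains a fixed fraction of the best advantage over random guessing, although the synthetic sample then grows exponentially with the inverse accuracy. This gives agnostic boosting whose output is one linear classifier. For the ROC problem, mixing weakens the signal by a factor of order $\log^2(1/\mu)$, which is optimal among feature-independent mixing rules of bounded size. These results are reductions; they do not make 0/1 minimization efficient.

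## 1 Introduction

Liu and Zhu [2022] define the optimal ROC curve over a model space $\mathcal H$ as the Pareto frontier of its pairs of false positive rate (FPR) and true positive rate (TPR). They compare the cutoff, weighted and constrained methods, and find that only the last one targets this curve under misspecification. The weighted method can fail even with the 0/1 loss and linear classifiers (their Theorem S4). They also point out that the constrained method is hard to build from existing classification software. This leaves a basic question: can a routine that only minimizes classification error over $\mathcal H$ be made to trace the optimal ROC curve over $\mathcal H$?

The standard reductions do not achieve this. They reweight the examples and return a randomized mixture of classifiers [Narasimhan et al., 2015, Agarwal et al., 2018]. The mixture can be derandomized [Cotter et al., 2019], but the result generally lies outside $\mathcal H$, which defeats the purpose of choosing a simple model. Other work controls the duality gap by making the model space rich [Chamon et al., 2023, Rahimi et al., 2026]. For restricted models the gap can be substantial; see Schwartz et al. [2026] for a recent example with trees. Agnostic boosting likewise returns an ensemble [Kalai et al., 2008, da Cunha et al., 2026].

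We answer the question positively for every set of linear classifiers, under a density or margin condition. The coefficients may be sparse, integer, or restricted in any other way, and the reduction does not need to know the restriction.

* Adding random combinations of three negative examples to the weighted method recovers every point of the optimal curve with FPR below $1/4$ (Theorem 2).
* With one auxiliary vector, every utility depending on a fixed number of signs becomes a binary classification problem over the same parameter set (Theorems 3 and 4).
* This recovers the entire optimal curve (Theorem 5). It also handles fairness constraints and agnostic boosting without leaving the model space (Corollaries 1 and 2).
* For the ROC problem, the logarithmic loss of signal has the best possible order among feature-independent mixing rules of bounded size (Theorem 6).

Several ingredients are known. Quadratic penalties remove duality gaps [Rockafellar, 1974], and products of expectations can be written as losses on several observations [Casalaina-Martin et al., 2017]. Such losses, however, are not accepted by a classification routine. Our contribution is to collapse the observations into one labelled point of the original space. The proof uses Fourier inversion in the form of Gil-Pelaez [1951], and its constant is an area computed by Passare [2008].

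The closest results we know are simulations between threshold circuits [Goldmann et al., 1992, Hansen and Podolskii, 2010]. They use the bits of a Boolean input, whereas our input is an unknown real parameter, accessible only through linear forms. Combining two examples is familiar from ranking [Herbrich et al., 2000] and mixup [Zhang et al., 2018], but Theorem 6 shows that this alone is insufficient. NP-completeness also gives a reduction to halfspace error minimization, but in a dimension that grows with the sample size, and hence over another model space.

Sections 2–5 state the results. Section A discusses practical issues, and Sections B and C contain the proofs.

## 2 Optimal ROC curve over a linear model space

Let $P_-$ and $P_+$ be the laws of $X\in\mathbb R^p$ given $Y=-1$ and $Y=1$. Put $D=p+1$ and $\bar x=(x,1)$. Let $\mathrm{Sign}(t)=1$ for $t>0$ and $-1$ otherwise. A *linear model space* is
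$$\mathcal H=\{h_\theta:\theta\in\Theta\},\qquad h_\theta(x)=\mathrm{Sign}(\theta^\top\bar x),$$
where $\Theta\subseteq\mathbb R^D\setminus\{0\}$ is any nonempty set.

Write $R(\theta)=(\mathrm{FPR}(h_\theta),\mathrm{TPR}(h_\theta))$ and $S(\mathcal H)=\{R(\theta):\theta\in\Theta\}$. The optimal ROC curve $\gamma(\mathcal H)$ is the Pareto frontier of the closure of $S(\mathcal H)$. The distance between two curves is the Hausdorff distance between the regions of $[0,1]^2$ that they weakly dominate. The mass near a decision boundary is
$$M_\theta(\mu)=\max_{y=\pm1}P_y\big(|\theta^\top\bar X|\le\mu\|\theta\|\|\bar X\|\big).$$

For a random labelled example $(Z,W)\in\mathbb R^D\times\{-1,1\}$, define
$$\mathrm{cor}(\theta)=\mathbb E\,W\,\mathrm{Sign}(\theta^\top Z).$$
The misclassification error is $(1-\mathrm{cor}(\theta))/2$. The examples we construct satisfy $\theta^\top Z\ne0$ almost surely for each $\theta\neq0$. Replacing $(Z,W)$ by $(Z/Z_D,\,W\,\mathrm{Sign}(Z_D))$ therefore leaves $\mathrm{cor}$ unchanged, so they can be supplied to software as ordinary labelled points of $\mathbb R^p$.

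**Definition 1.** Let $0<\nu\le1$. A routine is *$\nu$-accurate over $\Theta$* if, given a finite labelled sample, it returns $\hat\theta\in\Theta$ whose empirical correlation satisfies $\widehat{\mathrm{cor}}(\hat\theta)\ge\nu\max_{\theta\in\Theta}\widehat{\mathrm{cor}}(\theta)$ whenever this maximum is positive.

Unweighted empirical 0/1 minimization is 1-accurate. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Weighted method with mixed examples

In this section, we introduce the mixing operation and apply it at the population level.

**Definition 2.** Let $j$ be odd, $L>0$ and $v_1,\dots,v_j\in\mathbb R^D$. Independently draw $\xi_1,\dots,\xi_j$ with density $e^{-|t|}/2$, and $T_2,\dots,T_j$ uniformly on $[-L,L]$. Put $T_1=0$ and $s_i=\xi_ie^{T_i}$. The labelled example $\mathrm{Mix}_L(v_1,\dots,v_j)$ is
$$Z=\sum_{i=1}^js_iv_i,\qquad W=(-1)^{(j-1)/2}\prod_{i=1}^j\mathrm{Sign}(s_i).$$

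We write $\lambda=4L/\pi$ from now on. Our first result shows that mixing multiplies predictions.

**Theorem 1.** *Suppose that $a_i=\theta^\top v_i\neq0$ for all $i$. The correlation of $\theta$ with $\mathrm{Mix}_L(v_1,\dots,v_j)$ is*
$$\mathrm{cor}(\theta)=\lambda^{-(j-1)}\rho\prod_{i=1}^j\mathrm{Sign}(a_i),\tag{1}$$
*where $0\le\rho\le1$ and*
$$1-\rho\le2e^{-L/2}\sum_{i=2}^j\big(|a_i/a_1|^{1/2}+|a_1/a_i|^{1/2}\big).\tag{2}$$

The case $j=3$ has a geometric explanation. If one of the lengths $|s_ia_i|$ exceeds the sum of the other two, that term decides the sign, and its correlation with $W$ is zero. Otherwise the lengths form a triangle, and the sign is a majority vote, which does correlate with the product. On the logarithmic scale, the triangles with a given first side occupy a finite area. Changing $|a_i|$ only translates this region, so its probability hardly changes.

We now add one group of examples to the weighted method. For $0\le\alpha<1/4$ and $0<\kappa\le1$, let $Q_{\alpha,\kappa,L}$ draw from the following table, with probabilities proportional to the weights.

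| Example | Weight |
|---|---|
| $(\bar X,1)$, with $X\sim P_+$ | $\kappa$ |
| $(\bar X,-1)$, with $X\sim P_-$ | $3(1-2\alpha)^2$ |
| $\mathrm{Mix}_L(\bar X_1,\bar X_2,\bar X_3)$, with independent $X_i\sim P_-$ | $\lambda^2$ |

**Theorem 2.** *Suppose that $P_-$ and $P_+$ have densities. Let $\mathcal H$ be a linear model space, and let $(\alpha,v)\in\gamma(\mathcal H)$ with $\alpha<1/4$. If $\theta_{\kappa,L}$ minimizes the error under $Q_{\alpha,\kappa,L}$ over $\Theta$ to within $L^{-3}$, then*
$$\lim_{\kappa\to0}\limsup_{L\to\infty}\|R(\theta_{\kappa,L})-(\alpha,v)\|=0 .$$

No concavity of $\gamma(\mathcal H)$ is assumed, and the sampling rule depends on neither $v$ nor $\Theta$. The restriction $\alpha<1/4$ arises because a correlation is an odd function of $\theta$. The next section breaks this symmetry.

## 4 General utilities and the entire optimal ROC curve

**Definition 3.** A *task of order $k$* is a law of $(z_1,\dots,z_k,\varphi)$, where the $z_i$ are unit vectors in $\mathbb R^D$ and $\varphi:\{-1,1\}^k\to[0,1]$. With $\sigma^\theta=(\mathrm{Sign}(\theta^\top z_i))_{i\le k}$, its utility and its utility at margin $\mu$ are
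$$U(\theta)=\mathbb E\varphi(\sigma^\theta),\qquad U_\mu(\theta)=\mathbb E\Big[\varphi(\sigma^\theta)\,\mathbb I\big(\min_i|\theta^\top z_i|>\mu\|\theta\|\big)\Big].$$

Accuracy has order one. After an affine rescaling, a polynomial of degree $k$ in FPR and TPR has order $k$. If several coefficient vectors are stacked in $\theta$, the accuracy of a linear rule with $k+1$ classes has order $k$, with ties counted as errors. So does the accuracy of an intersection of $k$ halfspaces.

Fix a unit vector $g$, called the anchor, and $0<\tau\le1/2$. Set
$$L=4\log(1/\tau),\qquad\Lambda=\sum_{S\subseteq\{0,\dots,k\},\ |S|\text{ odd}}\lambda^{|S|-1}\le(2\lambda)^k\le\big(11\log(1/\tau)\big)^k.$$
One synthetic example is generated as follows.

1. Independently draw $(z_1,\dots,z_k,\varphi)$ from the task, $\sigma$ uniformly from $\{-1,1\}^k$, and $G\sim N(0,I_D)$.
2. Put $v_0=g+\tau G$ and $v_i=\sigma_iz_i-\tau v_0$ for $1\le i\le k$.
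3. Choose $S\subseteq\{0,\dots,k\}$ of odd size with probability $\lambda^{|S|-1}/\Lambda$, and form $\mathrm{Mix}_L((v_i)_{i\in S})$.
4. Keep its label with probability $\varphi(\sigma)$. Otherwise replace the label by a fair sign.

Denote the resulting law by $Q_{g,\tau}$.

**Theorem 3.** *Let $\eta=2^{k+4}k\tau$. For every task of order $k$, the correlation under $Q_{g,\tau}$ satisfies*
$$\Lambda\,\mathrm{cor}(\theta)\le U(\theta)+\eta\quad\text{for all }\theta\ne0,\tag{3}$$
$$\Lambda\,\mathrm{cor}(\theta)\ge U_{2\tau}(\theta)-\eta\quad\text{if also }\theta^\top g\ge\sqrt\tau\|\theta\|.\tag{4}$$

Inequality (3) needs no margin condition. Thus the routine cannot gain a spurious advantage by placing its boundary close to the data. Our next result is the finite-sample consequence.

**Theorem 4.** *Consider a task of order $k$, a $\nu$-accurate routine over $\Theta$, and $\epsilon,\delta,\mu\in(0,1/2)$. Put*
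$$r=\max\Big\{1,\Big\lceil\frac{2\log(1/\nu)}{\epsilon}\Big\rceil\Big\},\qquad\tau=\min\Big\{\frac\mu2,\ \frac{\delta^2}{4D},\ \frac{(\epsilon/2)^r}{2^{kr+6}kr}\Big\}.$$
*From independent draws of the task, and without knowledge of $\Theta$, one can generate two labelled samples in $\mathbb R^D$, each of size*
$$N=\Big\lceil C\big(D+\log(1/\delta)\big)(2/\epsilon)^{2r}\big(11\log(1/\tau)\big)^{2kr}\Big\rceil,$$
*with the following property. With probability at least $1-\delta$, the output of the routine on at least one of them satisfies*
$$U(\hat\theta)\ge\sup_{\theta\in\Theta}U_\mu(\theta)-\epsilon.\tag{5}$$

For $\nu=1$ and fixed $k$, this is the usual sample size $(D+\log(1/\delta))/\epsilon^2$ times $O(\log^{2k}(D/(\mu\epsilon\delta)))$. The two outputs can be compared by estimating their utilities.

We now return to the ROC curve. Given $n$ independent observations from each class, let $\hat R(\theta)$ be the empirical FPR-TPR pair. For a target $t=(t_-,t_+)\in[0,1]^2$, define a task of order two. Choose a class $y$ by a fair coin, draw two of its observations with replacement, and put $z_i=\bar X_i/\|\bar X_i\|$. Let
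$$\varphi(\sigma)=\tfrac12\big\{1-(b_1-t_y)(b_2-t_y)\big\},\qquad b_i=\mathbb I(\sigma_i=1).$$
Its utility is
$$U(\theta)=\tfrac12-\tfrac14\|\hat R(\theta)-t\|^2.\tag{6}$$

The *mixing method* divides $[0,1]^2$ into $J=\lceil1/\epsilon\rceil^2$ equal squares. At each center $t$, it applies Theorem 4 with accuracy $\epsilon^2$, failure probability $\delta/(2J)$ and margin $\mu$. The estimated curve $\hat\gamma$ is the Pareto frontier of the empirical pairs of the $2J$ outputs.

**Theorem 5.** *Let $P_-$ and $P_+$ be arbitrary, let $\mathcal H$ be a linear model space, and let the routine be $\nu$-accurate for a known $\nu>0$. Suppose that $\epsilon,\delta,\mu\in(0,1/2)$ and $n\ge C(p+\log(1/(\epsilon\delta)))/\epsilon^2$. With probability at least $1-\delta$, every output satisfies $\|\hat R(\hat\theta)-R(\hat\theta)\|\le\epsilon$, and for every $\theta\in\Theta$ there is an output with*
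$$\|R(\hat\theta)-R(\theta)\|\le7\epsilon+4\sqrt{M_\theta(\mu)}.\tag{7}$$
*If $P_-$ and $P_+$ have densities, $p$ is fixed, $\epsilon=n^{-1/3}$ and $\mu=\delta=1/n$, then $\hat\gamma$ converges to $\gamma(\mathcal H)$ in probability.*

For $\nu=1$, each call uses
$$O\Big(\big(p+\log\tfrac1{\epsilon\delta}\big)\,\epsilon^{-4}\log^4\tfrac{p}{\mu\epsilon\delta}\Big)$$
synthetic examples, so exponentially small margins have only polynomial cost. For instance, let the features lie in $\{-B,\dots,B\}^p$ with $B\ge2$, and allow all linear classifiers. Cramer's rule, applied at a vertex of $\{\theta:h(x)\theta^\top\bar x\ge1\text{ for all such }x\}$, represents each classifier $h$ with $M_\theta(\mu)=0$ and $\log(1/\mu)=O(p\log(pB))$. The margin term then disappears for every distribution on this lattice.

Our next corollary treats many constraints with two calls. Let $O$ be an observation containing $X$, and put $c_i(\theta)=\mathbb Ef_i(O,h_\theta(X))$ for $0\le i\le m$. Here the $f_i$ are known, $f_0$ takes values in $[0,1]$, and the others take values in $[-1,1]$. Up to scaling, a prescribed FPR and equality of error rates across groups of known sizes have the form $c_i(\theta)=0$.

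**Corollary 1.** *Let $\epsilon,\delta,\mu\in(0,1/2)$ and $\epsilon'=\epsilon^3/(18m)$. Suppose that $\theta^\star\in\Theta$ satisfies $c_i(\theta^\star)=0$ for $1\le i\le m$, and $M_{\theta^\star}(\mu)\le\epsilon'$. Given independent draws of $O$, make two calls to a 1-accurate routine on suitable samples, of size polynomial in $p$, $m$, $1/\epsilon$ and $\log(1/(\mu\delta))$. With probability at least $1-\delta$, one output satisfies*
$$c_0(\hat\theta)\ge c_0(\theta^\star)-\epsilon,\qquad\sum_{i=1}^mc_i(\hat\theta)^2\le\epsilon^2.$$

Theorem 4 is informative even without constraints.

**Corollary 2.** *Fix $\nu\in(0,1]$ and $\epsilon\in(0,1/2)$, and let $\delta,\mu\in(0,1/2)$. Given independent draws of $(X,Y)$, make two calls to a $\nu$-accurate routine on suitable samples of size $D\cdot\mathrm{polylog}(D/(\mu\delta))$. With probability at least $1-\delta$, one output satisfies*
$$\mathbb P(h_{\hat\theta}(X)\ne Y)\le\inf_{\theta\in\Theta}\mathbb P\big(Y\theta^\top\bar X\le\mu\|\theta\|\|\bar X\|\big)+\epsilon.$$
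*The degree and constants of the polylogarithm depend on $\nu$ and $\epsilon$.*

Reweighting and relabelling cannot force such an output. To see this, take $\Theta=\{-1,1\}^D$ with $D$ divisible by four, and equally likely examples $(e_1,1),\dots,(e_D,1)$. Given signed weights $w_i$, let a routine take the optimal sign vector and reset to $-1$ the quarter of its coordinates with the smallest $|w_i|$. It retains at least half of the optimal correlation $\sum_i|w_i|$. Yet all its outputs have error at least $1/4$, although $\Theta$ contains a perfect classifier.

In sum, under the stated density or margin conditions, an unconstrained routine over a linear model space can do the work of the constrained method.

## 5 Limits of mixing

For tasks of order two, $\Lambda=3+\lambda^2$. In this section, we show that this loss of signal cannot be avoided by other rules of the same kind.

A *mixing rule of size $k$* is a fixed joint law of classes $y_1,\dots,y_k$, real coefficients $s_1,\dots,s_k$, a vector $w\in\mathbb R^D$ and a label $W$. Given these, it draws independent $X_i\sim P_{y_i}$ and outputs $(w+\sum_is_i\bar X_i,\,W)$. Class weighting and additive noise have size one. Pairwise differences, and mixup with randomized labels, have size two with $w=0$.

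**Theorem 6.** *Let $p=5$, $\Theta=\{e_1,\dots,e_4\}$, $0<\mu<1/9$ and $\ell=\log(1/(3\mu))$. There are four pairs $(P_-,P_+)$ with the following properties. In each, $\|\bar X\|$ is constant, $M_\theta(\mu)=0$ on $\Theta$, and exactly one $\theta^\circ\in\Theta$ attains the point $(1/3,2/3)\in\gamma(\mathcal H)$. Write $\Gamma=\mathrm{cor}(\theta^\circ)-\max_{\theta\in\Theta\setminus\{\theta^\circ\}}\mathrm{cor}(\theta)$.*

*(i) Every mixing rule of size $k$ has $\Gamma\le2^{k-1}\pi^2/\ell^2$ for at least one pair.*

*(ii) If $k=1$, or if $k=2$ and $w=0$, then $\Gamma\le0$ for at least one pair.*

*(iii) Some rule of size two has $\Gamma\ge c/\ell^2$ for all four pairs.*

By part (ii), singling out such a point requires either three observations, as in Theorem 2, or two observations and an auxiliary vector, as in Theorem 5.

## A Practical issues

Minimizing 0/1 error over halfspaces is NP-hard, even approximately [Guruswami and Raghavendra, 2009], and we make no claim for convex surrogates. The population results do carry over to the loss $\psi(t)=\min(1,\max(0,1-t))$ of Shen et al. [2003] when $\Theta$ is a cone. Indeed, the $\psi$-risk bounds the error from above and converges to it as $\theta$ is scaled up. A near-minimizer of the former is therefore a near-minimizer of the latter.

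The synthetic labels are very noisy, and the samples are large. Definition 1 must hold even when the best correlation is small. For $\nu<1$, the sample size in Theorem 4 is not polynomial in $1/\epsilon$. We have also assumed exact real arithmetic. On the other hand, the number of real observations in Theorem 5 does not depend on $\mu$ or $\nu$, because they are resampled.

## B Supporting Lemmas

We use two standard facts. First, for $N$ independent and identically distributed labelled examples in $\mathbb R^D$, with probability at least $1-\delta$,
$$\sup_\theta|\widehat{\mathrm{cor}}(\theta)-\mathrm{cor}(\theta)|\le C\sqrt{(D+\log(1/\delta))/N};\tag{8}$$
see Boucheron et al. [2005, Section 3]. The same bound applies to empirical FPR and TPR. Second, a uniformly random unit vector $g$ satisfies $\mathbb P(|\theta^\top g|\le t\|\theta\|)\le t\sqrt D$ for each $\theta\ne0$.

**Lemma 1.** *Let $a$ and $b$ be normal variables, possibly dependent, with second moments at most 3 and standard deviations at least $\tau^2$. Then $\mathbb E|a/b|^{1/2}\le3/\tau$.*

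**Proof of Lemma 1.** We have $\mathbb P(|b|\le t)\le t/\tau^2$, so $|b|$ stochastically dominates the uniform law on $[0,\tau^2]$. Hence $\mathbb E|b|^{-2/3}\le3\tau^{-4/3}$. Hölder's inequality gives
$$\mathbb E|a/b|^{1/2}\le(\mathbb Ea^2)^{1/4}(\mathbb E|b|^{-2/3})^{3/4}\le3/\tau.\qquad\square$$

**Lemma 2.** *If $P_-$ and $P_+$ have densities, then $\sup_{\theta\ne0}M_\theta(\mu)\to0$ as $\mu\to0$.*

**Proof of Lemma 2.** Otherwise there are a class $y$, unit vectors $\theta_i\to\theta$ and numbers $\mu_i\to0$ such that the sets $\{x:|\theta_i^\top\bar x|\le\mu_i\|\bar x\|\}$ have $P_y$-mass bounded away from zero. Their limit superior then has positive mass. But it is contained in $\{x:\theta^\top\bar x=0\}$, which is a hyperplane or empty. $\square$

**Lemma 3.** *Let $\sigma,\sigma'$ be fair signs and $T,T'$ be uniform on $[0,\ell]$, all independent. For all real $b,s,s'$,*
$$\big|\mathbb E\,\sigma\sigma'\,\mathrm{Sign}(b+s\sigma e^{-T}+s'\sigma'e^{-T'})\big|\le\frac{\pi^2}{4\ell^2}.$$
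*The expectation is zero if $b=0$.*

**Proof of Lemma 3.** If $ss'=0$, the expectation vanishes by independence. If $ss'\ne0$ and $b=0$, it vanishes on reversing both signs. By symmetry and scaling, we may now assume that $b=1$ and $s,s'>0$.

Condition on $A=se^{-T}$ and $A'=s'e^{-T'}$. If one of $1,A,A'$ exceeds the sum of the others, the sign equals $1$, $\sigma$ or $\sigma'$, and the conditional expectation is zero. Otherwise, outside a null event, the sign equals $(1+\sigma+\sigma'-\sigma\sigma')/2$, and the conditional expectation is $-1/2$.

The second case means $|1-A|<A'<1+A$. In the coordinates $(\log A,\log A')$, this region has area
$$\int_0^\infty\log\frac{1+t}{|1-t|}\,\frac{dt}t=4\sum_{i\ge0}\frac1{(2i+1)^2}=\frac{\pi^2}2.$$
These coordinates have joint density at most $\ell^{-2}$, which proves the bound. $\square$

## C Proofs

**Proof of Theorem 1.** For real $u$,
$$\mathbb E\,\mathrm{Sign}(\xi_1)e^{\mathrm iu\xi_1}=\mathrm i\int_0^\infty\sin(ut)e^{-t}dt=\frac{\mathrm iu}{1+u^2}.$$
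For $i\ge2$, averaging this formula over $T_i$ gives
$$\mathbb E\,\mathrm{Sign}(s_i)e^{\mathrm ius_i}=\frac{\mathrm i\,q(u)}{\lambda},\qquad q(u)=\frac2\pi\big\{\arctan(ue^L)-\arctan(ue^{-L})\big\}.$$
Since $\mathrm{Im}(\mathrm i^j)=(-1)^{(j-1)/2}$, independence yields
$$\mathbb E\,W\sin(\omega\theta^\top Z)=\lambda^{-(j-1)}\frac{\omega a_1}{1+\omega^2a_1^2}\prod_{i=2}^jq(\omega a_i).\tag{9}$$

For $t\ne0$ we have $\mathrm{Sign}(t)=\lim_{A\to\infty}\frac2\pi\int_0^A\sin(\omega t)\,d\omega/\omega$, and these integrals are uniformly bounded. Also $\theta^\top Z\ne0$ almost surely. We may therefore integrate (9) against $2\,d\omega/(\pi\omega)$, by Fubini's theorem on $[0,A]$ and bounded convergence. As $q$ is odd, this gives (1) with
$$\rho=\mathbb E\prod_{i=2}^jq(\Omega|a_i/a_1|),$$
where $\Omega$ has density $2/\{\pi(1+\omega^2)\}$ on $(0,\infty)$.

For $u>0$ we have $0<q(u)<1$, so $0\le\rho\le1$. Moreover, $\arctan t\le\min(t,\pi/2)\le\sqrt{\pi t/2}$ for $t\ge0$, and thus
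$$1-q(u)=\frac2\pi\big\{\arctan(e^{-L}/u)+\arctan(ue^{-L})\big\}\le\sqrt{2/\pi}\,e^{-L/2}(u^{1/2}+u^{-1/2}).$$
Now (2) follows from $1-\prod_iq_i\le\sum_i(1-q_i)$ and $\mathbb E\Omega^{1/2}=\mathbb E\Omega^{-1/2}=\sqrt2$. $\square$

**Proof of Theorem 2.** Fix $\kappa$, and normalize $\|\theta\|=1$. We first treat the mixed examples. If all three values $|\theta^\top\bar X_i|$ lie in $[\mu,1/\mu]$, then (2) gives $1-\rho\le8e^{-L/2}/\mu$. The complementary event has probability at most $3M_\theta(\mu)+3P_-(\|\bar X\|>1/\mu)$. By Lemma 2, it follows that $\mathbb E(1-\rho)\to0$ uniformly in $\theta$ as $L\to\infty$.

Put $a=1-2\alpha$. For an FPR-TPR pair $(u,t)$, put $x=1-2u$ and
$$\Phi(u,t)=\kappa(2t-1)+3a^2x-x^3.$$
The three groups of examples have correlations $2t-1$, $x$ and $\lambda^{-2}(-x^3+o(1))$. Therefore, uniformly in $\theta$,
$$(\kappa+3a^2+\lambda^2)\,\mathrm{cor}(\theta)=\Phi(R(\theta))+o(1).$$

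Since $\lambda^2L^{-3}\to0$ and $(\alpha,v)$ lies in the closure of $S(\mathcal H)$, every limit point $(u,t)$ of $R(\theta_{\kappa,L})$ as $L\to\infty$ satisfies $\Phi(u,t)\ge\Phi(\alpha,v)$. On the other hand,
$$2a^3-(3a^2x-x^3)=(x-a)^2(x+2a)\ge4(1-4\alpha)(u-\alpha)^2.$$
Consequently,
$$4(1-4\alpha)(u-\alpha)^2\le2\kappa(t-v).$$
As $\kappa\to0$, any limit of such points lies in the closure of $S(\mathcal H)$, has FPR $\alpha$, and has TPR at least $v$. By Pareto optimality it equals $(\alpha,v)$. Compactness completes the proof. $\square$

**Proof of Theorem 3.** Normalize $\|\theta\|=1$ and write $a_i=\theta^\top v_i$. Given the task draw and $\sigma$, each $a_i$ is normal, with standard deviation at least $\tau^2$ and second moment at most 3. Let $\rho_S$ be the factor in Theorem 1 for the subset $S$. Lemma 1, inequality (2) and $e^{-L/2}=\tau^2$ give
$$\mathbb E(1-\rho_S)\le12k\tau.$$
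The subset probabilities in Step 3 cancel the powers of $\lambda$ in (1). Hence
$$\Lambda\,\mathrm{cor}(\theta)=\mathbb E\Big[\varphi(\sigma)\sum_{|S|\text{ odd}}\rho_S\prod_{i\in S}\mathrm{Sign}(a_i)\Big].$$
There are $2^k$ odd subsets, so replacing every $\rho_S$ by 1 changes this expression by at most $12k2^k\tau$.

For signs $b_0,\dots,b_k$,
$$\sum_{|S|\text{ odd}}\prod_{i\in S}b_i=\frac12\Big\{\prod_{i=0}^k(1+b_i)-\prod_{i=0}^k(1-b_i)\Big\}.$$
This equals $2^k$ if all signs are positive, $-2^k$ if all are negative, and zero otherwise. Averaging over $\sigma$, we obtain
$$|\Lambda\,\mathrm{cor}(\theta)-\mathbb EV|\le12k2^k\tau,\tag{10}$$
where
$$V=\sum_{\sigma}\varphi(\sigma)\big\{\mathbb I(a_0,\dots,a_k>0)-\mathbb I(a_0,\dots,a_k<0)\big\}.$$
Here $a_1,\dots,a_k$ depend on $\sigma$ through $\sigma_i\theta^\top z_i=a_i+\tau a_0$.

This relation shows that the first indicator can be nonzero only for $\sigma=\sigma^\theta$, and the second only for $\sigma=-\sigma^\theta$. Thus $-1\le V\le\varphi(\sigma^\theta)$, and (3) follows from (10).

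Next, suppose that $\theta^\top g\ge\sqrt\tau$. By Chebyshev's inequality,
$$\mathbb P(a_0\notin(0,2))\le\mathbb P(|\theta^\top G|\ge\tau^{-1/2})\le\tau.$$
When $0<a_0<2$, the second indicator vanishes. If in addition $\min_i|\theta^\top z_i|>2\tau$, the first indicator equals one at $\sigma^\theta$. Therefore $\mathbb EV\ge U_{2\tau}(\theta)-2\tau$. Since $12k2^k\tau+2\tau\le\eta$, this proves (4). $\square$

**Proof of Theorem 4.** Concatenate $r$ independent draws of the task and multiply their functions $\varphi$. The resulting task has order $kr$, utility $U^r$, and utility $U_\mu^r$ at margin $\mu$. Draw $g$ uniformly from the unit sphere, and generate the two samples from $Q_{g,\tau}$ and $Q_{-g,\tau}$ for this task. Put $\Delta=(\epsilon/2)^r/4$. The choice of $\tau$ ensures that $\eta\le\Delta$ and $2\tau\le\mu$.

Fix $\theta^\star\in\Theta$. With probability at least $1-\sqrt{\tau D}\ge1-\delta/2$, one of the two anchors meets the condition in (4) for $\theta^\star$. Given $g$, inequality (8) shows that its sample satisfies $\sup_\theta|\widehat{\mathrm{cor}}(\theta)-\mathrm{cor}(\theta)|\le\Delta/\Lambda$ with probability at least $1-\delta/2$. On these events, Theorem 3 gives
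$$\Lambda\,\widehat{\mathrm{cor}}(\theta^\star)\ge U_\mu(\theta^\star)^r-2\Delta,\qquad\Lambda\,\widehat{\mathrm{cor}}(\hat\theta)\le U(\hat\theta)^r+2\Delta.$$
It follows that
$$\nu\,U_\mu(\theta^\star)^r\le U(\hat\theta)^r+4\Delta.$$
Indeed, if $\widehat{\mathrm{cor}}(\theta^\star)>0$, we apply Definition 1. Otherwise the first inequality already gives $U_\mu(\theta^\star)^r\le2\Delta$.

Taking $r$th roots yields $\nu^{1/r}U_\mu(\theta^\star)\le U(\hat\theta)+\epsilon/2$. Since $\nu^{1/r}\ge1-\epsilon/2$, we obtain $U(\hat\theta)\ge U_\mu(\theta^\star)-\epsilon$.

Finally, let $U_\mu(\theta^\star)$ increase to its supremum along a sequence. The events that the better output satisfies the last inequality are decreasing, and each has probability at least $1-\delta$. Their intersection gives (5). $\square$

**Proof of Theorem 5.** For each square $A$ that meets $S(\mathcal H)$, put $m_A=\inf\{M_\theta(\mu):\theta\in\Theta,\ R(\theta)\in A\}$. Fix $\theta_A\in\Theta$ with $R(\theta_A)\in A$ and $M_{\theta_A}(\mu)\le m_A+\epsilon^2$.

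By (8), $\sup_\theta\|\hat R(\theta)-R(\theta)\|\le\epsilon$ with probability at least $1-\delta/4$. By Chernoff's bound, the empirical margin mass of $\theta_A$ in a given class exceeds $2(m_A+\epsilon^2)$ with probability at most $e^{-n\epsilon^2/3}$. These at most $2J$ events have total probability at most $\delta/4$. Conditionally on the data, all applications of Theorem 4 succeed with probability at least $1-\delta/2$. We work on the event that all these bounds hold.

Let $t$ be the center of $A$. Then $\|\hat R(\theta_A)-t\|\le2\epsilon$. As the task uses two observations,
$$U_\mu(\theta_A)\ge U(\theta_A)-4(m_A+\epsilon^2).$$
By (5) and (6), one of the outputs at $t$ satisfies
$$\|\hat R(\hat\theta)-t\|^2\le4\epsilon^2+16(m_A+\epsilon^2)+4\epsilon^2\le(5\epsilon+4\sqrt{m_A})^2.$$
If $R(\theta)\in A$, then $\|R(\theta)-t\|\le\epsilon$ and $m_A\le M_\theta(\mu)$. The triangle inequality proves (7).

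All outputs lie in $\Theta$. Hence their empirical pairs are within Hausdorff distance $8\epsilon+4\sup_\theta\sqrt{M_\theta(\mu)}$ of $S(\mathcal H)$. Passing to dominated regions does not increase this distance, and a compact set dominates the same region as its Pareto frontier. Consistency now follows from Lemma 2. $\square$

**Proof of Corollary 1.** Put $\kappa=\epsilon^2/(2m)$. Draw independent observations $O_1,O_2$, let $z_i=\bar X_i/\|\bar X_i\|$, and define
$$\varphi(\sigma)=\frac13\Big\{1+\kappa f_0(O_1,\sigma_1)-\frac1m\sum_{i=1}^mf_i(O_1,\sigma_1)f_i(O_2,\sigma_2)\Big\}\in[0,1].$$
Then $3U=1+\kappa c_0-m^{-1}\sum_{i\ge1}c_i^2$ and $U_\mu(\theta^\star)\ge U(\theta^\star)-2\epsilon'$. Theorem 4 with accuracy $\epsilon'$ gives
$$\kappa c_0(\hat\theta)-\frac1m\sum_{i=1}^mc_i(\hat\theta)^2\ge\kappa c_0(\theta^\star)-9\epsilon'=\kappa\{c_0(\theta^\star)-\epsilon\}.$$
This implies the first claim. It also implies $\sum_{i\ge1}c_i(\hat\theta)^2\le m\kappa(1+\epsilon)\le\epsilon^2$. $\square$

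**Proof of Corollary 2.** Apply Theorem 4 with $k=1$, $z_1=\bar X/\|\bar X\|$ and $\varphi(\sigma)=\mathbb I(\sigma=Y)$. Then $1-U(\theta)$ is the error of $h_\theta$, and $1-U_\mu(\theta)$ is the probability inside the infimum. $\square$

**Proof of Theorem 6.** Consider the four points
$$t_0=(\tfrac13,\tfrac23),\quad t_1=(0,\tfrac12),\quad t_2=(\tfrac12,1),\quad t_3=(\tfrac12,\tfrac12).$$
The point $t_0$ is undominated and equals $(t_1+t_2+t_3)/3$. Assign the points to coordinates $1,\dots,4$ in each of the four cyclic orders.

If coordinate $j$ receives $(u,v)$, give it a positive sign with probability $u$ under $P_-$ and $v$ under $P_+$. Give it an independent magnitude $e^{-T}$, with $T$ uniform on $[0,\ell]$. Take these four coordinates independent, and choose the fifth so that $\|X\|=2$. Then $R(e_j)=(u,v)$ and $|e_j^\top\bar X|\ge3\mu>\mu\|\bar X\|$. This gives the four pairs.

We first prove (i) and (ii). Let $F_j(u,v)$ be the correlation of $e_j$ when it receives $(u,v)$. Condition on the classes, coefficients, shift and label drawn by the rule, and expand
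$$\mathbb E_T\,\mathrm{Sign}\Big(w_j+\sum_{i=1}^ks_i\sigma_ie^{-T_i}\Big)=\sum_{S\subseteq\{1,\dots,k\}}\beta_S\prod_{i\in S}\sigma_i.$$
Each $\beta_S$ is the expectation of the left side times $\prod_{i\in S}\sigma_i$ under fair signs. If $|S|\ge2$, condition on all variables except those belonging to two indices of $S$. Lemma 3 then gives $|\beta_S|\le\pi^2/(4\ell^2)$.

Under the actual distribution, the signs are independent, with means $2u-1$ or $2v-1$ according to their classes. Thus $F_j$ differs from an affine function by at most $b=2^k\pi^2/(4\ell^2)$. In the cases of (ii) it is exactly affine, using the last assertion of Lemma 3 when $k=2$, so there we may take $b=0$. For $F=\frac14\sum_jF_j$, it follows that
$$F(t_0)-\tfrac13\{F(t_1)+F(t_2)+F(t_3)\}\le2b.$$
The left side is at least the average of $\Gamma$ over the four assignments. This proves (i) and (ii).

For (iii), use the task of (6) with draws from $P_\pm$ and target $t_0$. Take $g=(1,1,1,1,0,0)/2$ and $\tau=\min(\mu/2,10^{-5})$. Since $\|\bar X\|$ is constant and the function $\varphi$ is determined by the class, $Q_{g,\tau}$ is a mixing rule of size two. Each other point has squared distance at least $1/18$ from $t_0$, so its utility is smaller by at least $1/72$. Theorem 3 gives
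$$\Gamma\ge\frac{1/72-256\tau}{3+\lambda^2}\ge\frac c{\ell^2}.\qquad\square$$
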